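\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Constant payoff under incomplete information]{Constant payoff on all optimal trajectories in repeated games with incomplete information and observed actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study zero-sum repeated games with incomplete information on both sides, with a fixed state in a finite set $K$, finitely many actions, perfect monitoring and arbitrary type spaces. Under every pair of optimal strategies of the $n$ stage game, the expected stage payoff is within $\eta$ of the limit value at all stages but at most $121\log|K|/\eta^2$, whatever $n$. Under every pair of $\eps$-optimal strategies, the normalized expected accumulated payoff is linear in time up to $7(\eps M)^{1/3}+5\sqrt{\log|K|/n}$, where $M$ is $\log|K|$ plus the mutual information of the types. Over this class of games both orders are sharp. If $M$ is infinite, almost optimal strategies need not induce a constant payoff.
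\end{abstract}

\maketitle

\section{Presentation}

Let $K$, $I$, $J$ be finite sets, with $|K|\geq 2$, and let $g:K\times I\times J\to[0,1]$. An \emph{information structure} is a probability $\pi$ on $K\times A\times B$, where the type spaces $A$ and $B$ are arbitrary measurable spaces. A triple $(k,a,b)$ is drawn once according to $\pi$. Player 1, the maximizer, is told $a$, and player 2 is told $b$. At each stage $m$ they simultaneously choose $i_m\in I$ and $j_m\in J$. The actions are announced, but the payoff is not. For a pair of behavior strategies $(\sigma,\tau)$ put
$$
\gamma_m=\E_{\sigma,\tau}\,g(k,i_m,j_m).
$$
The game $G_n(\pi)$ has payoff $\frac1n\sum_{m\leq n}\gamma_m$. It has a value $v_n(\pi)$, and both players have optimal strategies. Indeed, realization plans form weak* compact convex sets on which the payoff is separately affine and continuous; see also \cite[Section III.4]{MSZ}.

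For finite type spaces this is the model of Aumann and Maschler \cite{AM}. The uniform value may fail to exist, but Mertens and Zamir \cite{MZ} proved that $v_n$ has a limit $v$. Proposition \ref{inc} below gives this limit for every $\pi$. We are interested in the way $v$ is collected over time, measured by
$$
D_n(\sigma,\tau)=\max_{m\leq n}\Big|\frac1n\sum_{l=1}^m\big(\gamma_l-v(\pi)\big)\Big| .
$$

Sorin, Venel and Vigeral \cite{SVV} showed that in dynamic programming, if the values converge uniformly, this quantity is small on \emph{every} long almost optimal play. With two players they found a stochastic game where it is large for a pair of exactly optimal strategies: the players agree on a high payoff now against a low payoff later. They therefore conjectured only that \emph{some} almost optimal pair behaves well.

We prove that the statement about every pair holds under incomplete information, and we determine its limits. Say that the game defined by $g$ and $\pi$ has property {\bf P} if:

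\smallskip
\emph{for each $\eta>0$ there are $\eps>0$ and $n_0$ such that $D_n(\sigma,\tau)\leq\eta$ whenever $n\geq n_0$ and $\sigma$, $\tau$ are $\eps$-optimal in $G_n(\pi)$.}
\smallskip

\noindent This is the property of \cite{SVV}, with no prescribed relation between $\eta$ and $\eps$. Let
$$
M=\MI(a;b)+\log|K|,
$$
where $\MI$ is the mutual information and logarithms are natural. The results are as follows.

\smallskip
i) Exactly optimal pairs give a constant expected payoff for every $\pi$, and they do so stage by stage. The number of exceptional stages is bounded independently of the horizon (Theorem \ref{main1}). In particular the first conjecture of \cite{SVV} holds in this model.

ii) Property {\bf P} holds when $M<\infty$, hence for all finite type spaces and for all independent types. The error due to $\eps$ is at most $7(\eps M)^{1/3}$ (Theorem \ref{main2}).

iii) No bound depending only on $\eps$ and $M$ has a smaller order, and {\bf P} can fail when $M=\infty$ (Theorems \ref{ex1} and \ref{ex2}).
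\smallskip

The reason is that the only thing a player can give in exchange for payoff is information. He would rather send meaningless messages, and $M$ bounds the extent to which this can be detected or penalized.

\section{Examples and comments}

1) For stochastic games, the constant payoff property is known in the absorbing case (Sorin and Vigeral \cite{SV}). In finite stochastic games it holds for all optimal pairs of the discounted game (Catoni, Oliu-Barton and Ziliotto \cite{COZ}) and for some almost optimal Markov pairs of the $n$ stage game (Ragel and Ziliotto \cite{RZ}). The last two results use the semi-algebraic structure of finite stochastic games, which is not available here.

2) The closest results concern auxiliary models. Section 5.2 of \cite{SVV} treats lack of information on one side, through the program in which the uninformed player uses stage by stage best replies. Oliu-Barton \cite{OB} obtained a constant payoff in the splitting game, where the players control the beliefs directly. We know of no earlier result on all optimal, or all $\eps$-optimal, pairs of the repeated game with incomplete information on both sides itself.

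3) Neyman \cite[Theorem 3]{N} showed that for $2\leq|K|\leq 2^n$ there are games with lack of information on one side such that $v_n-v\geq c\sqrt{\log|K|/n}$, with $c>0$ universal. If for every $\eta$ at most $C/\eta^2$ stages have $|\gamma_m-v|>\eta$, then integration in $\eta$ gives $\sum_m|\gamma_m-v|\leq2\sqrt{Cn}$. So both bounds in Theorem \ref{main1} a) are sharp up to the numerical constants.

4) Lemmas \ref{split} and \ref{reply} are the classical tools of the subject \cite{AM,MZ}, and Lemma \ref{var} is the entropy bound of \cite{N}. Comparing two games by means of an optimal strategy from each is familiar from the operator approach of Rosenberg and Sorin \cite{RS}. The decrease of mutual information under public discussion, used in Lemma \ref{info}, comes from secret key agreement \cite{AC,Ma}. The rate $n^{-1/2}$ for $v_n-v$ is in \cite{MZ} for finite type spaces. We need more, namely the bound of order $n^{-3/2}$ on each increment $v_{n+1}-v_n$, which seems to be new.

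\section{Main results}

Let $h_m$ be the sequence of actions played before stage $m$. Given $(\sigma,\tau)$, let $\pi_m$ be the conditional law of $(k,a,b)$ given $h_m$, and $p_m$ its marginal on $K$. For $p\in\Delta(K)$, let $u(p)$ be the value of the matrix game $\sum_k p^k g(k,\cdot,\cdot)$.

\begin{theo}\label{main1}
Let $\pi$ be any information structure, let $\sigma$ and $\tau$ be optimal in $G_n(\pi)$, and let $\eta>0$.

a) At most $121\log|K|/\eta^2$ stages $m\leq n$ satisfy $|\gamma_m-v(\pi)|>\eta$. Moreover
$$
\sum_{m=1}^n|\gamma_m-v(\pi)|\leq 15\sqrt{n\log|K|}.
$$

b) The expected number of stages $m\leq n$ with $|u(p_m)-v(\pi_m)|>\eta$ is at most $49\log|K|/\eta^2$.
\end{theo}

Part b) says that the set $\{u=v\}$ is a turnpike for the public beliefs.

\begin{theo}\label{main2}
Assume $M<\infty$. If $\sigma$ and $\tau$ are $\eps$-optimal in $G_n(\pi)$, with $\eps>0$, then
$$
D_n(\sigma,\tau)\leq 7(\eps M)^{1/3}+5\sqrt{\frac{\log|K|}{n}} .
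$$
In particular {\bf P} holds.
\end{theo}

\subsection{One stage}
Write $V_r=rv_r$, $V_0=0$ and $\kappa=\sqrt{\frac12\log|K|}$. We denote by $\|\cdot\|$ the total variation distance, that is, half the $\ell^1$ distance. The function $u$ is $1$-Lipschitz for it.

A \emph{move} is a measurable map $x:A\to\Delta(I)$ or $y:B\to\Delta(J)$. Together with $\pi$, two moves define a law on $(k,a,b,i,j)$ and an expected payoff $g(x,y)$. Let $\pi_i$, $\pi_j$, $\pi_{ij}$ be the conditional laws of $(k,a,b)$ given $i$, given $j$, and given both. Marginals on $K$ are written $p$, $p_i$, $p_j$, $p_{ij}$, and we put $\delta=\E\|p_{ij}-p\|$. Posteriors are only ever taken on finitely many events of positive probability, so no measurable selection is needed.

\begin{lem}\label{split}
Both $V_r(\pi)$ and $\E V_r(\pi_{ij})$ lie in the interval $[\E V_r(\pi_i),\,\E V_r(\pi_j)]$.
\end{lem}

\begin{proof}
Player 1 can privately draw $i$ according to $x(a)$ and then play optimally in $G_r(\pi_i)$. Hence $V_r(\pi)\geq\E V_r(\pi_i)$. Symmetrically, $V_r(\pi)\leq\E V_r(\pi_j)$. Now apply the first inequality to each $\pi_j$ and the second to each $\pi_i$.
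\end{proof}

\begin{lem}\label{reply}
Let $x$ and $y$ be moves. In the $r$ stage game, against any strategy that starts with $y$, player 1 can obtain a total payoff at least equal to either of
$$
g(x,y)+\E V_{r-1}(\pi_{ij}),\qquad u(p)-\delta+\E V_{r-1}(\pi_j).
$$
Against any strategy that starts with $x$, player 2 can hold the total payoff down to either of
$$
g(x,y)+\E V_{r-1}(\pi_{ij}),\qquad u(p)+\delta+\E V_{r-1}(\pi_i).
$$
\end{lem}

\begin{proof}
For the first amount, player 1 plays $x$ and then optimally in $G_{r-1}(\pi_{ij})$. For the second, he ignores his type at the first stage and plays a mixed action $x^*$ that guarantees $u(p)$ in the average game. The stage payoff is
$$
\E\sum_k p_j^k\, g(k,x^*,j)\geq u(p)-\E\|p_j-p\|\geq u(p)-\delta,
$$
by Jensen's inequality. The posterior is then $\pi_j$, and he continues optimally. The case of player 2 is symmetric.
\end{proof}

\begin{lem}\label{var}
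If $(p_m)$ are the conditional laws of $k$ along a filtration, then $\sum_m\E\|p_{m+1}-p_m\|^2\leq\kappa^2$.
\end{lem}

\begin{proof}
By Pinsker's inequality, $2\E\|p_{m+1}-p_m\|^2\leq\E H(p_m)-\E H(p_{m+1})$, where the entropy $H$ takes values in $[0,\log|K|]$.
\end{proof}

For a pair of strategies put $\delta_m=\E\big(\|p_{m+1}-p_m\|\,\big|\,h_m\big)$ and $d_m=\E\delta_m$. Then
\begin{equation}\label{d}
\sum_m d_m^2\leq\sum_m\E\delta_m^2\leq\kappa^2,\qquad\sum_{m\leq n}d_m\leq\kappa\sqrt n .
\end{equation}

\subsection{The value of one more stage}

\begin{prop}\label{inc}
For every $\pi$ and $n\geq1$,
\begin{equation}\label{incr}
|v_{n+1}(\pi)-v_n(\pi)|\leq\frac{2\kappa}{(n+1)\sqrt n}\leq4\kappa\Big(\frac1{\sqrt n}-\frac1{\sqrt{n+1}}\Big).
\end{equation}
Consequently $v=\lim v_n$ exists, and
\begin{equation}\label{rate}
|v_n-v|\leq\frac{4\kappa}{\sqrt n},\qquad|V_n-V_{n-1}-v|\leq\frac{6\kappa}{\sqrt n}.
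\end{equation}
\end{prop}

\begin{proof}
Put $F_r=rV_{r+1}-(r+1)V_r$, so that $F_0=0$. Let $r\geq1$. Let $x$ be the first move of an optimal strategy of player 1 in $G_{r+1}(\pi)$, and $y$ the first move of an optimal strategy of player 2 in $G_r(\pi)$. Lemmas \ref{reply} and \ref{split} give
\begin{align*}
V_{r+1}(\pi)-V_r(\pi)&\leq\E\big[V_r(\pi_{ij})-V_{r-1}(\pi_{ij})\big],\\
V_{r+1}(\pi)-V_r(\pi)&\leq u(p)+\delta,\\
-V_r(\pi)&\leq-u(p)+\delta-\E V_{r-1}(\pi_{ij}).
\end{align*}
Multiply the first line by $r-1$ and add the other two:
$$
F_r(\pi)\leq2\delta+\E F_{r-1}(\pi_{ij}).
$$
Start with $r=n$ and repeat the construction at each posterior. The successive moves form a pair of strategies, so \eqref{d} yields $F_n(\pi)\leq2\kappa\sqrt n$. Exchanging the players gives $|F_n|\leq2\kappa\sqrt n$. Since $F_n=n(n+1)(v_{n+1}-v_n)$, this proves \eqref{incr}. Summation gives the first part of \eqref{rate}. The second follows from $V_n-V_{n-1}=v_n+(n-1)(v_n-v_{n-1})$.
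\end{proof}

\subsection{Proof of Theorem \ref{main1}}
We begin with an $\eps$-optimal pair, $\eps\geq0$, since the first estimates will be used again. A unilateral deviation improves a player's total payoff by at most $2\eps n$. Put
$$
r_m=n-m+1,\qquad R_m=\sum_{l=m}^n\gamma_l,\qquad w_m=R_m/r_m .
$$
Fix $m$ and write $r=r_m$. Either player can switch at stage $m$ to an optimal strategy of $G_r(\pi_m)$. Hence
\begin{equation}\label{cont}
|R_m-\E V_r(\pi_m)|\leq2\eps n .
\end{equation}
Either player can also switch at stage $m$ to the second reply of Lemma \ref{reply}. If $\pi_{m,i}$ and $\pi_{m,j}$ are the posteriors given $(h_m,i_m)$ and $(h_m,j_m)$, this gives
\begin{align*}
\E u(p_m)-d_m+\E V_{r-1}(\pi_{m,j})&\leq R_m+2\eps n,\\
\E u(p_m)+d_m+\E V_{r-1}(\pi_{m,i})&\geq R_m-2\eps n.
\end{align*}
Subtracting and using Lemma \ref{split},
$$
|\E V_{r-1}(\pi_{m+1})-\E V_{r-1}(\pi_m)|\leq2d_m+4\eps n .
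$$
Combine this with \eqref{cont} at stages $m$ and $m+1$, and with \eqref{incr}. For $m<n$ we obtain
\begin{equation}\label{step}
|w_{m+1}-w_m|\leq\frac{2d_m+8\eps n}{r-1}+\frac{2\kappa}{r\sqrt{r-1}} .
\end{equation}

Now let $\eps=0$. Since $\gamma_m=w_m+(r-1)(w_m-w_{m+1})$ for $m<n$, and $\gamma_n=w_n$, we have $|\gamma_m-w_m|\leq2d_m+2\kappa/\sqrt r$. Next sum \eqref{step} over the stages before $m$. By \eqref{d}, the Cauchy--Schwarz inequality and $\sum_{q\geq r}q^{-2}\leq2/r$,
$$
|w_m-w_1|\leq\frac{2\sqrt2\,\kappa}{\sqrt r}+4\kappa\Big(\frac1{\sqrt r}-\frac1{\sqrt n}\Big).
$$
As $w_1=v_n(\pi)$, \eqref{rate} now gives
$$
|\gamma_m-v(\pi)|\leq2d_m+\frac{9\kappa}{\sqrt{r_m}} .
$$
The sum of the right-hand side over $m$ is at most $20\kappa\sqrt n\leq15\sqrt{n\log|K|}$. If the left-hand side exceeds $\eta$, then $d_m>\eta/11$ or $\kappa/\sqrt{r_m}>\eta/11$. Each of these occurs for at most $121\kappa^2/\eta^2$ values of $m$. This proves a).

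After a history $h_m$ of positive probability, neither player has a profitable deviation. So the continuation strategies are optimal in $G_r(\pi_m)$, and Lemmas \ref{reply} and \ref{split} give $|V_r(\pi_m)-V_{r-1}(\pi_m)-u(p_m)|\leq\delta_m$. By \eqref{rate},
$$
|u(p_m)-v(\pi_m)|\leq\delta_m+\frac{6\kappa}{\sqrt{r_m}}\qquad\text{almost surely.}
$$
The same count with threshold $\eta/7$, using \eqref{d} and Markov's inequality, proves b). \qed

\subsection{Proof of Theorem \ref{main2}}
Inequality \eqref{step} pays for the whole optimality error at each stage. To pay for it only once per block of stages, we let a player imitate his own behavior during the block without using his type. The next lemma bounds the visibility of this imitation.

\begin{lem}\label{info}
For any pair of strategies, put $\alpha_m=\MI(i_m;(k,b)\,|\,h_m)$ and $\beta_m=\MI(j_m;(k,a)\,|\,h_m)$. Then $\sum_m\alpha_m\leq M$ and $\sum_m\beta_m\leq M$.
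\end{lem}

\begin{proof}
The action $i_m$ is independent of $b$ given $(a,h_m)$, and $j_m$ is independent of $a$ given $(b,h_m,i_m)$. By the chain rule,
\begin{align*}
\MI(a;b\,|\,h_m)&=\MI((a,i_m);b\,|\,h_m)=\MI(i_m;b\,|\,h_m)+\MI(a;b\,|\,h_m,i_m),\\
\MI(a;b\,|\,h_m,i_m)&=\MI(a;(b,j_m)\,|\,h_m,i_m)\geq\MI(a;b\,|\,h_{m+1}).
\end{align*}
Hence $\sum_m\MI(i_m;b\,|\,h_m)\leq\MI(a;b)$. The remaining part of $\alpha_m$ is
$$
\MI(i_m;k\,|\,b,h_m)\leq H(k\,|\,b,h_m)-H(k\,|\,b,h_{m+1}),
$$
and these terms sum to at most $\log|K|$. The case of $\beta_m$ is symmetric.
\end{proof}

Let $\PP$ be the law induced by the $\eps$-optimal pair $(\sigma,\tau)$. Consider the block of stages $s,\dots,t-1$, where $1\leq s<t\leq n$, and put
$$
e=\Big(\frac12\sum_{m=s}^{t-1}(\alpha_m+\beta_m)\Big)^{1/2}.
$$
Let player 1 deviate as follows. He follows $\sigma$ before stage $s$. At each stage $m$ of the block he ignores his type and plays $\PP(i_m=\cdot\,|\,h_m)$, or a fixed action if $\PP(h_m)=0$. From stage $t$ on he plays optimally in $G_{r_t}(\pi'_t)$. Here and below, primes refer to the law $\PP'$ induced by this deviation and $\tau$.

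Under $\PP$ and $\PP'$, the law of $(k,b,h_s)$ is the same, and so is the law of $j_m$ given $(k,b,h_m,i_m)$. By the chain rule, the relative entropy of the $\PP$-law of $(k,b,h_t)$ with respect to its $\PP'$-law is therefore $\sum_{m=s}^{t-1}\alpha_m$. By Pinsker's inequality these two laws are within $e$ of each other. So the deviation lowers the expected total payoff of the block by at most $(t-s)e$.

Under $\PP'$, only the actions of player 2 change the posterior during the block. Lemma \ref{split}, applied at each of its stages, gives $\E'V_{r_t}(\pi'_t)\geq\E V_{r_t}(\pi_s)$. Since the deviation gains at most $2\eps n$,
$$
\E V_{r_t}(\pi_s)-R_t\leq(t-s)e+2\eps n .
$$
The same deviation by player 2 gives the same bound for the opposite difference. Using \eqref{cont} at stage $s$, and \eqref{incr}, we conclude that
\begin{equation}\label{block}
|w_t-w_s|\leq\frac{(t-s)e+4\eps n}{r_t}+4\kappa\Big(\frac1{\sqrt{r_t}}-\frac1{\sqrt{r_s}}\Big).
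\end{equation}

We have $|w_1-v(\pi)|\leq\eps+4\kappa/\sqrt n$, which settles the term $m=n$ of $D_n$. For $m<n$ put $r=n-m$. Then
\begin{equation}\label{ident}
\sum_{l=1}^m(\gamma_l-v(\pi))=m\,(w_1-v(\pi))+r\,(w_1-w_{m+1}).
\end{equation}
Fix an integer $N\geq1$, and note that $4r(r^{-1/2}-n^{-1/2})\leq\sqrt n$. If $m\geq N$, cut the first $m$ stages into $N$ blocks of length at most $2n/N$. By Lemma \ref{info}, the corresponding numbers $e$ sum to at most $\sqrt{NM}$. So \eqref{block} gives
$$
r|w_1-w_{m+1}|\leq2n\sqrt{M/N}+4\eps nN+\kappa\sqrt n .
$$
If $m<N$, \eqref{step} gives instead $r|w_1-w_{m+1}|\leq8\eps nN+3\kappa\sqrt n$. Altogether,
\begin{equation}\label{N}
D_n(\sigma,\tau)\leq\eps+8\eps N+2\sqrt{M/N}+7\kappa/\sqrt n .
\end{equation}
With $N=\lceil\frac14(M/\eps^2)^{1/3}\rceil$, this is at most $6(\eps M)^{1/3}+9\eps+5\sqrt{\log|K|/n}$. Since $D_n\leq1$, we may assume $(\eps M)^{1/3}\leq1/6$. Then $9\eps\leq(\eps M)^{1/3}/(4M)\leq(\eps M)^{1/3}$, which ends the proof. \qed

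\section{Extensions}

\subsection{General evaluations}
Let $\theta$ be a probability on the stages, not necessarily monotone. Let $v_\theta(\pi)$ be the value of the game $G_\theta(\pi)$ with payoff $\sum_m\theta_m\gamma_m$.

\begin{theo}\label{eval}
For every $\pi$, $|v_\theta(\pi)-v(\pi)|\leq2\kappa\|\theta\|_2$. If moreover $M<\infty$, every $\eps$-optimal pair of $G_\theta(\pi)$ satisfies, with $\eps'=\eps+\kappa\|\theta\|_2$,
$$
\sup_m\Big|\sum_{l=1}^m\theta_l\big(\gamma_l-v(\pi)\big)\Big|\leq4(\eps'M)^{1/3}+\sqrt{M\|\theta\|_\infty}.
$$
\end{theo}

\begin{proof}
Let $W_m$ be the value of the game with unnormalized weights $\theta_m,\theta_{m+1},\dots$ Lemmas \ref{split} and \ref{reply} hold for these values, with the first stage terms multiplied by $\theta_m$.

Take $\theta$ and $\theta'$ with finite supports. Give stage $m$ of $\theta$ the date $t_m=\sum_{l<m}\theta_l$, and define $t'_l$, $W'_l$ in the same way. Merge the two lists of stages by increasing date, keeping the order of each. Going through the merged list, we build a process of posteriors. At stage $m$ of $\theta$, we draw $i$ according to the first move of a strategy of player 1 that is optimal for $W_m$ at the current posterior, and condition on $i$. At stage $l$ of $\theta'$ we do the same with player 2 and $W'_l$. If $m$ and $l$ are the next stages to be treated and $\pi$ is the current posterior, the two lemmas give respectively
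\begin{align*}
(W_m-W'_l)(\pi)&\leq\theta_m\big(u(p)+\E\|p_i-p\|\big)+\E(W_{m+1}-W'_l)(\pi_i),\\
(W_m-W'_l)(\pi)&\leq-\theta'_l\big(u(p)-\E\|p_j-p\|\big)+\E(W_m-W'_{l+1})(\pi_j).
\end{align*}
Let $q_m$ be the belief on $K$ just before stage $m$ of $\theta$ is treated (the final belief if $m$ is beyond the last stage), and put $c_m=\E\|q_{m+1}-q_m\|$. Define $q'_l$ and $c'_l$ likewise. By Jensen's inequality, a belief $q$ occurring at a given place of the list between $q_m$ and $q_{m+1}$ satisfies $\E\|q-q_m\|\leq c_m$. Hence
$$
v_\theta-v_{\theta'}\leq\sum_m\theta_m\big(\E u(q_m)+c_m\big)-\sum_l\theta'_l\big(\E u(q'_l)-c'_l\big).
$$
If $[t_m,t_{m+1})$ meets $[t'_l,t'_{l+1})$, then $q'_l$ occurs between $q_m$ and $q_{m+1}$, or $q_m$ occurs between $q'_l$ and $q'_{l+1}$. In both cases $\E u(q_m)-\E u(q'_l)\leq c_m+c'_l$. Integrating over $[0,1)$ and using Lemma \ref{var},
$$
v_\theta-v_{\theta'}\leq2\sum_m\theta_mc_m+2\sum_l\theta'_lc'_l\leq2\kappa(\|\theta\|_2+\|\theta'\|_2).
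$$
The bound is symmetric in $\theta$ and $\theta'$. Taking $\theta'$ uniform on $n$ stages, with $n\to\infty$, proves the first claim. It extends to infinite supports because $v_\theta$ is continuous in $\theta\in\ell^1$.

For the second claim, let now $r_m=\sum_{l\geq m}\theta_l$, $R_m=\sum_{l\geq m}\theta_l\gamma_l$, and $w_m=R_m/r_m$ when $r_m>0$. By the first claim, $|W_m-r_mv|\leq2\kappa\|\theta\|_2$ and $|w_1-v(\pi)|\leq2\eps'$. The deviations behind \eqref{cont} and \eqref{block} give
$$
|R_s-r_s\E v(\pi_s)|\leq2\eps',\qquad|R_t-r_t\E v(\pi_s)|\leq(r_s-r_t)e+2\eps',
$$
so that $r_t|w_t-w_s|\leq(r_s-r_t)e+4\eps'$. Cut the first $m$ stages into at most $N$ blocks of weight at most $1/N+\|\theta\|_\infty$. The weighted form of \eqref{ident}, Lemma \ref{info} and the Cauchy--Schwarz inequality bound the quantity in the statement by
$$
2\eps'+4\eps'N+\sqrt{M(1/N+\|\theta\|_\infty)}.
$$
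With $N=\lceil\frac14(M/\eps'^2)^{1/3}\rceil$ this is at most $3(\eps'M)^{1/3}+6\eps'+\sqrt{M\|\theta\|_\infty}$. We may assume $(\eps'M)^{1/3}\leq1/3$, and then $6\eps'\leq(\eps'M)^{1/3}$ because $M\geq\log2$.
\end{proof}

\subsection{Discounted case}
For $\theta_m=\lambda(1-\lambda)^{m-1}$, $0<\lambda<1$, exactly optimal pairs again need no assumption on $M$.

\begin{theo}
For every $\pi$, every optimal pair of the $\lambda$-discounted game satisfies $\sum_m\theta_m|\gamma_m-v(\pi)|\leq6\kappa\sqrt\lambda$.
\end{theo}

\begin{proof}
Continuation strategies are optimal after every history of positive probability. So $w_m=\E v_\theta(\pi_m)$ satisfies $w_m=\lambda\gamma_m+(1-\lambda)w_{m+1}$. The two replies used for \eqref{step} give $(1-\lambda)|w_{m+1}-w_m|\leq2\lambda d_m$, hence $|\gamma_m-w_m|\leq2d_m$. Therefore
$$
\sum_m\theta_m|\gamma_m-w_1|\leq2\sum_m\theta_md_m+\sum_l(1-\lambda)^l|w_{l+1}-w_l|\leq4\sum_m\theta_md_m\leq4\kappa\|\theta\|_2 .
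$$
Conclude with Theorem \ref{eval} and $\|\theta\|_2\leq\sqrt\lambda$.
\end{proof}

\subsection{Absolutely continuous information}
Finiteness of $M$ can be weakened to the condition of Milgrom and Weber \cite{MW}, at the price of the rate.

\begin{theo}
If the law of $(a,b)$ has a density $f$ with respect to the product of its marginals, then {\bf P} holds.
\end{theo}

\begin{proof}
For large $c$ let $\eta=\pi(f>c)$ and $\tilde\pi=\pi(\cdot\,|\,f\leq c)$. The constant $M$ of $\tilde\pi$ satisfies $\tilde M\leq\log\frac{c}{1-\eta}+\log|K|$. In the proof of Theorem \ref{main2}, let the players imitate the conditional laws of their actions computed under $\tilde\pi$. For any fixed strategies, the laws induced by $\pi$ and $\tilde\pi$ are within $\eta$. So \eqref{block} holds with $\tilde e+2\eta$ in place of $e$, and \eqref{N} holds with $\tilde M$ in place of $M$ and an extra term $2\eta$. Now choose successively $c$, $N$, $\eps$ and $n_0$.
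\end{proof}

\section{Trading information}

In both examples below, player 2 buys information from player 1 by small installments. The payoff is thus above the value in the first half of the game and below it in the second half.

\subsection{The cube root is sharp}

\begin{theo}\label{ex1}
Let $d,L\geq1$ and $Q\geq2$ be integers, $n=2dQ^2L$ and $\eps=1/(6dQ^3)$. There is a game with lack of information on one side, with $M=d\log2$ and with finite action sets depending on $(d,Q,L)$, in which some $\eps$-optimal pair of $G_n$ has $D_n\geq(\eps M)^{1/3}/96$.
\end{theo}

Since $L$ is arbitrary, this error persists as $n\to\infty$.

\begin{proof}
\emph{The game.} The state $k$ is uniform on $\{-1,1\}^d$. Player 1 knows it and player 2 has no information. We use payoffs in $[-\frac12,\frac12]$, which is harmless. Let $c=1/(24Q)$ and $f(k,z)=c|k-z|^2/d$ for $z\in[-1,1]^d$, with the Euclidean norm. If $k$ has mean $\mu$, then
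\begin{equation}\label{score}
\E f(k,z)=\frac cd\big(d-|\mu|^2+|\mu-z|^2\big).
\end{equation}
A \emph{contract} is a function $K\to[-\frac12,\frac12]$. At each stage player 1 chooses a message $\xi=\pm1$, player 2 chooses a forecast $z$, and each names one contract or none. If both name the same contract $\varphi$, the payoff is $\varphi(k)$. Otherwise it is $f(k,z)$. Only the finitely many forecasts and contracts defined below are allowed. Naming no contract, player 1 guarantees $c$ with a constant message, and player 2 guarantees $c$ with $z=0$. So the value is $c$ for every horizon.

\emph{The contracts.} We define $\mu_m\in[-1,1]^d$ from the messages sent before stage $m$, with $\mu_m=0$ for $m\leq1$. Cut the first half of the game into $d$ periods of $Q^2L$ stages. A stage $m$ of period $\ell$ is \emph{active} if $L$ divides $m$ and $|\mu^\ell_m|<1$. At such a stage, $\xi_m/Q$ is added to coordinate $\ell$. There is no other change. Put
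$$
z_m=\frac1L\sum_{l=m-L}^{m-1}\mu_l,\qquad\varphi_m(k)=(n-m+1)f(k,z_m)-(n-m)f(k,z_{m+1}).
$$
Both are known before stage $m$. The vectors $z_m$ and $z_{m+1}$ differ in at most one coordinate, by at most $1/(QL)$. Hence $|\varphi_m|\leq4c+4cn/(dQL)=4c+\frac13\leq\frac12$. Moreover $|\mu_m-z_m|\leq1/Q$, $|\mu_{m+1}-z_m|\leq2/Q$, and
\begin{equation}\label{tele}
\sum_{l<m}\varphi_l(k)=nc-(n-m+1)f(k,z_m).
\end{equation}

\emph{The strategies.} As long as the contracts named have always agreed, both players name $\varphi_m$ and player 2 forecasts $z_m$. At an active stage of period $\ell$, player 1 sends $\xi$ with probability
$$
\frac{1+k^\ell(\mu_m^\ell+\xi/Q)}{2(1+k^\ell\mu_m^\ell)},
$$
and at other stages he sends $1$. By Bayes' rule, $\mu_m=\E(k\,|\,h_m)$ and the two messages are equally likely at active stages. After a first disagreement, at stage $m$, no contract is named, player 1 always sends $1$, and player 2 always forecasts $z_m$.

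By \eqref{tele}, the strategy of player 2 yields the total $nc$ against every strategy, so it is optimal. Suppose that player 2 causes a first disagreement at stage $m$. He learns nothing after that stage, and the conditional mean of $k$ stays at $\mu_{m+1}$. By \eqref{score}, each of his forecasts from stage $m$ on improves on $z_m$ by at most $4c/(dQ^2)=\eps$ in conditional expectation. By \eqref{tele}, the strategy of player 1 is $\eps$-optimal.

\emph{The trajectory.} Let $m=n/2+1$. Each coordinate $\mu_m^\ell$ is the position after $Q^2$ steps of a simple random walk with step $1/Q$, absorbed at $\pm1$. Its second moment is at least the probability of absorption. It also equals $Q^{-2}$ times the expected number of steps made, so it is at least the probability of no absorption. Hence it is at least $1/2$, and \eqref{score} gives $\E f(k,z_m)\leq c(\frac12+Q^{-2})\leq\frac34c$. By \eqref{tele}, the first half of the game pays at least $\frac58nc$. Thus $D_n\geq c/8=1/(192Q)$, whereas $(\eps M)^{1/3}\leq1/(2Q)$.
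\end{proof}

\subsection{Strongly correlated types}
The mutual information cannot be removed from Theorem \ref{main2}, even for a fixed stage game. Take $I=J=\mathbb Z/3\mathbb Z$, $K=\{1,2\}\subset J$ and
$$
g(k,i,j)=\mathbf 1_{\{j\neq k\}} .
$$
Player 1 only sends messages. Player 2 either guesses the state or pays $1$ by playing $0$. Gradual sale of information is studied in another model by H\"orner and Skrzypacz \cite{HS}. Hiding a secret in a random round is a device from fair computation, see Gordon and Katz \cite{GK}.

\begin{theo}\label{ex2}
In this game, for each even $N$ there is a finite information structure with $M\leq2N$ such that, for every multiple $n$ of $N$, some $\frac1N$-optimal pair of $G_n$ has $D_n\geq1/8$. There is also a single information structure, with infinite type spaces, for which {\bf P} fails.
\end{theo}

\begin{proof}
Let $k\in\{1,2\}$, $\rho\in\{1,\dots,N\}$ and $a\in(\mathbb Z/3\mathbb Z)^N$ be independent and uniform. Put $b_\rho=a_\rho+k$, and $b_q=a_q$ for $q\neq\rho$. Each type alone is independent of $(k,\rho)$. Player 1 guarantees $1/2$ with a constant action and player 2 with a random guess, so $v_n=1/2$. Also $M\leq N\log3+\log2\leq2N$.

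Cut the $n=NL$ stages into $N$ rounds of length $L$. Under $\sigma$, player 1 announces $a_q$ at the last stage of round $q$, provided player 2 has played $0$ at all earlier stages. In all other cases he plays $0$. Under $\tau$, player 2 plays $0$ until the end of the first round $q$ whose last message $i$ differs from $b_q$. From then on he plays $b_q-i$.

Under $(\sigma,\tau)$ the payoff is $1$ during the first $\rho$ rounds and $0$ afterwards. So $\gamma_m=(N-q+1)/N$ in round $q$. The first half of the game pays at least $3n/8$, and $D_n\geq1/8$.

Fix $b$ and a pure reply to $\sigma$. Along the history in which all announcements made agree with $b$, let $m$ be the first stage where player 2 does not play $0$, with $m=n$ if there is none. Let $q=\lfloor m/L\rfloor$. If $\rho\leq q$, the total payoff is at least $\rho L-1$. If $\rho>q$, the play does not depend on $k$, and the expected total is at least $qL-1+(N-q)L/2$. Averaging over $\rho$ gives at least
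$$
\frac LN\Big(\frac{q(q+1)}2+\frac{N^2-q^2}2\Big)-1\geq\frac n2-1 .
$$

Fix $a$ and a pure reply to $\tau$. Let $q$ be the first round whose last message differs from $a_q$ when player 2 always plays $0$, with $q=N$ if there is none. If $\rho<q$ the total payoff is $\rho L$, and if $\rho=q$ it is at most $n$. If $\rho>q$, player 2 pays for $q$ rounds and then makes a guess in $\{1,2\}$ that does not depend on $k$. The expected total is therefore at most
$$
\frac LN\Big(\frac{q(q-1)}2+N+\frac{N^2-q^2}2\Big)\leq\frac n2+L .
$$
Hence both strategies are $\frac1N$-optimal.

Finally, draw independent pairs $(\rho^N,a^N)$ for all even $N$, with the same state $k$. Tell player 1 all the $a^N$ and player 2 all the $b^N$. Each type is still independent of $(k,\rho^N)$. So the argument applies, for every $N$, to the strategies built from the $N$-th component.
\end{proof}

In this last structure all exactly optimal pairs satisfy Theorem \ref{main1}. Yet under suitable pairs that are arbitrarily close to being optimal, the expected stage payoff falls almost linearly from $1$ to $0$.

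\subsection{Conjectures}
Our proofs use perfect monitoring, and we leave imperfect monitoring open. We conjecture that for finite type spaces and state independent signals, $D_n$ still tends to $0$ along exactly optimal pairs. We doubt that {\bf P} extends. Private signals can create correlation during the play, so Lemma \ref{info} is lost and trades like the one in Theorem \ref{ex2} may become possible.

In Theorem \ref{ex1} the size of $M$ comes from the number of states. We conjecture that the two parts of $M$ act differently, and that $(\eps M)^{1/3}$ can be replaced in Theorem \ref{main2} by a multiple of $(\eps\log|K|)^{1/3}+(\eps\,\MI(a;b))^{1/2}$.

\end{document}
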